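# Near-Optimal Tree Size for Packing-guided Search in Fixed-Depth POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An online POMDP planner can shrink its search tree by merging sibling beliefs that lie within a distance $\delta$. The convergence theorem of Wu et al. for AdaOPS takes $\delta$ proportional to the target error $\epsilon$. If the packing numbers $P(\delta)$ of sibling beliefs grow as $\delta^{-k}$, its bound on a tree of depth $D$ is of order $\epsilon^{-\min(k,2)D}$. We show that the merging error is, up to sampling error, the value of an MDP that can be simulated and whose values are of order $\delta$. Estimating this value permits much coarser packings. At fixed depth, the resulting planner needs $\tilde O(|\mathcal A|^D(\delta_*/\epsilon)^2)$ belief nodes, where $\delta_*$ balances $P(\delta)^D$ against $(\delta/\epsilon)^2$. In the example above, the exponent becomes $2kD/(kD+2)$, which is below the Monte Carlo exponent 2. We assume finitely many actions, bounded rewards, bounded importance weights, and an observation model that can be sampled and evaluated. The planner does not resample. Among bounds that do not depend on the importance weights, this tree size is optimal up to logarithmic factors for every $P$, for planners that learn rewards only at the histories in their tree.

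## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that acts on a belief about a hidden state. Online planners search a tree of such beliefs. When observations are continuous, they must choose a finite set of children for each action.

AdaOPS [1] makes this choice with a belief packing. It represents each belief by $N$ weighted particles and keeps only those siblings that are more than $\delta$ apart. Theorem 1 of [1] shows that, with resampling switched off and importance weights bounded by $d_{\max}$, the root value is within $\epsilon$ of the optimum with high probability. For rewards bounded by 1, it uses

$$\delta=\frac{(1-\gamma)^2\epsilon}{3\gamma},\qquad N=\tilde O\!\left(\frac{d_{\max}^2}{(1-\gamma)^4\epsilon^2}\right),\qquad \text{tree size } O\big((|\mathcal A|\min(N,P(\delta)))^D\big).$$

Halving the error therefore multiplies the branching at every level. Multilevel Monte Carlo avoids this compounding [10–12], but it ignores the packing and uses at least order $\epsilon^{-2}$ samples.

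We propose Corrected Packing-guided Search (CoPS), which improves on both rates at fixed depth. It builds a coarse packing tree and then estimates that tree's error. The estimate follows an unmerged belief together with its merged representative, and it draws observations preferentially from the particles on which the two disagree. The error then becomes the value of a *residual MDP* of scale $\delta$, so the correction costs about $(\delta/\epsilon)^2$ nodes.

For fixed $D$, fixed $|\mathcal A|$ and $P(\delta)\asymp\delta^{-k}$, the tree sizes compare as follows, up to logarithmic factors.

| Method | Belief nodes | $k=1,\ D=10$ |
|---|---|---|
| Particle sparse sampling [5, 6] | $\epsilon^{-2D}$ | $\epsilon^{-20}$ |
| AdaOPS [1] | $\epsilon^{-\min(k,2)D}$ | $\epsilon^{-10}$ |
| Multilevel estimation without packing | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| CoPS (Theorem 1) | $\epsilon^{-2kD/(kD+2)}$ | $\epsilon^{-5/3}$ |
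| Lower bound (Theorem 2) | $\epsilon^{-2kD/(kD+2)}$ | $\epsilon^{-5/3}$ |

CoPS uses the same number of particles as [1], up to logarithmic factors. It keeps the bounded-weight assumption and additionally samples observations from a given state. The lower bound concerns planners that learn rewards only through their nodes, and its instances have $d_{\max}$ as large as $\epsilon^{-2}$. Our optimality claim is about tree size, not running time.

## 2 Background

### 2.1 POMDPs

The state and observation spaces are standard Borel, and $2\le|\mathcal A|<\infty$. The model has an initial belief $b_0$, a transition kernel $T$, an observation density $Z(o\mid s',a)$ with respect to a $\sigma$-finite measure, and a reward $R$. For a depth $D\ge1$ and a discount $\gamma\in(0,1]$, put

$$V^*=\sup_\pi \mathbb E\sum_{t=0}^{D}\gamma^tR(s_t,a_t),\qquad H=\sum_{t=0}^D\gamma^t .$$

Given a history $h=(a_0,o_1,\dots,a_{d-1},o_d)$, draw a state path from $b_0$ and $T$ under the actions of $h$. Its likelihood is $\mathcal L(h)=\prod_{t=1}^d Z(o_t\mid s_t,a_{t-1})$. We write $p(h)=\mathbb E\mathcal L(h)$, and $b_h$ for the posterior law of $s_d$. An unmarked norm is the $L1$ norm.

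### 2.2 Belief Packing

A $\delta$-packing is a set whose members are pairwise more than $\delta$ apart.

**Definition 1.** A *profile* is a nonincreasing function $P:(0,\infty)\to\{1,2,\dots,\infty\}$ with $P(\delta)=1$ for $\delta\ge2$. A POMDP *has profile* $P$ if every $\delta$-packing of every sibling set $\{b_{hao}:p(hao)>0\}$, with $h$ of length below $D$, has at most $P(\delta)$ members. For $\epsilon\in(0,1]$, the *critical radius* is

$$\delta_*=\inf\{\delta>0: P(\delta)^D\le(\delta/\epsilon)^2\}\in[\epsilon,2].$$

The quantity $P^\delta_{\max}$ of [1] is a profile. A profile places no constraint on beliefs with different parents.

### 2.3 Related Work

Covering and packing numbers bound the cost of POMDP planning in [2–4]. As in [1], the merging radius in these analyses is proportional to $\epsilon$. Guarantees for weighted particle trees appear in [5, 6], and [7] gives a finite-time analysis based on Voronoi cells of observations. We take the sharing of particles along action sequences from [8, 9].

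Our correction step adapts the multilevel recursion of Beck et al. [10]; see also [11, 12]. We claim no novelty for that recursion. A different multilevel POMDP planner [14] varies the fidelity of the simulator.

Approximating first and sampling the remainder is a classical idea. It gives Bakhvalov's exponent $2s/(s+2)$ for integrating Lipschitz functions of $s$ variables [15], and smoothness also speeds up nested integration [16]. The closest planning result is due to Belomestny [13]. He corrects a coarse table using total-variation continuity of the transitions, and obtains exponent 2 for discounted MDPs on a cube. Subtracting an approximate value function is also the idea of reward shaping [17].

The difficulty here is that a packing tree gives no uniform approximation of the value function. A belief and its representative may differ on mass $\delta$, and a rare observation may reveal exactly that mass. Ordinary sampling then gives a correction with variance of order $\delta$. The residual MDP brings this down to $\delta^2$, which is what the optimal exponent requires.

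## 3 Method

CoPS has a radius $\delta$, a width $m$, a particle count $N$, a batch size $n$ and a top level $L$. It builds a packing tree and adds a correction to the value at the root.

### 3.1 Particles

Independently for each $i\in[N]$, draw $s_i(\varnothing)\sim b_0$ and $s_i(\alpha a)\sim T(\cdot\mid s_i(\alpha),a)$, for action sequences $\alpha a$ of length at most $D$. These states are generated on demand and reused. A belief reached by the actions $\alpha$ is a weight vector in $\mathbb R^N_+$. Suppressing $\alpha$, define

$$R_a(\mu)=\sum_i\mu_iR(s_i(\alpha),a),\qquad (K_{a,o}\mu)_i=\mu_iZ(o\mid s_i(\alpha a),a).$$

For every signed vector $\mu$, we have $\int\|K_{a,o}\mu\|\,do=\|\mu\|$. The value in the particle model is

$$V(\mu)=\max_a\Big\{R_a(\mu)+\gamma\int V(K_{a,o}\mu)\,do\Big\},$$

where the integral is omitted at depth $D$. When $|R|\le1$, induction shows that $V$ is positively homogeneous and $H$-Lipschitz. Let $\bar b_0$ be the uniform probability vector.

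### 3.2 The Packing Tree

The root carries $\bar b_0$. For each node $x$ of depth below $D$, with weights $\bar b_x$, and for each action $a$, do the following.

1. Draw $n$ independent observations from the density $\|K_{a,o}\bar b_x\|$. Scan their normalized posteriors in order. Make a posterior a child if it is more than $\delta$ from all current children and there are fewer than $m$ children.
2. Call $o$ *covered* if its posterior exists and is within $\delta$ of a child. Let $y(o)$ be the first such child.
3. Draw $n$ fresh observations. Let $\hat p(y\mid x,a)$ be the fraction that are covered and assigned to $y$.

Then back up the values

$$\hat Q(x,a)=R_a(\bar b_x)+\gamma\sum_y\hat p(y\mid x,a)\hat V(y),\qquad \hat V(x)=\max_a\hat Q(x,a),$$

with no sum at depth $D$.

### 3.3 The Residual MDP

A residual state is a pair $z=(\mu,\nu)$ attached to an action sequence. Here $\mu\in\mathbb R_+^N$. The vector $\nu$ is either zero or a multiple $c\bar b_x$, with $c>0$, of a recorded node $x$ with the same action sequence. Put $\hat V(\nu)=c\hat V(x)$ and $\hat Q(\nu,a)=c\hat Q(x,a)$, both zero if $\nu=0$. The initial state is $z_0=(\bar b_0,\bar b_0)$, and the reward is

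$$g(z,a)=R_a(\mu-\nu)+\hat Q(\nu,a)-\hat V(\nu).$$

For an action $a$ and an observation $o$, define

$$z_o=(\mu_o,\nu_o)=\begin{cases}\big(K_{a,o}\mu,\ \|K_{a,o}\nu\|\,\bar b_{y(o)}\big)&\text{if $\nu\ne0$ and $o$ is covered},\\ \big(K_{a,o}(\mu-\nu)^+,\ 0\big)&\text{otherwise}.\end{cases}$$

Let

$$\sigma=|\mu-\nu|+2H\delta\,\nu,\qquad \Phi(z)=\|\sigma\|,\qquad q(o)=\|K_{a,o}\sigma\|/\Phi(z).$$

The MDP draws $o\sim q$ and moves to $z_o/q(o)$. To sample $q$, pick a particle with probability proportional to $\sigma_i$ and draw an observation from its next state. The state $(0,0)$ is absorbing. Let $W_d$ be the optimal value at depth $d$, with discount $\gamma$ and last reward at depth $D$.

### 3.4 Estimating the Correction

Put $M=\lceil4096H^3\ln|\mathcal A|\rceil$ and $M_t=M(t+1)^24^t$. Set $\hat W_{d,0}=0$. For $l\ge1$, set $\hat W_{D,l}(z)=\max_a g(z,a)$, and for $d<D$ set

$$\hat W_{d,l}(z)=\max_a\Big\{g(z,a)+\gamma\sum_{j=1}^l\frac1{M_{l-j}}\sum_{i=1}^{M_{l-j}}\big[\hat W_{d+1,j}(z_{aji})-\hat W_{d+1,j-1}(z_{aji})\big]\Big\}.\tag{1}$$

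The $z_{aji}$ are independent successors of $(z,a)$, and every recursive call uses fresh randomness.

For a failure probability $\beta$, CoPS runs $\hat W_{0,L}(z_0)$ independently $J$ times, where $J$ is the least odd integer at least $8\ln(4/\beta)$. It returns $\hat V(\bar b_0)$ plus the median of the results.

The *tree size* counts the belief nodes of the packing tree and all residual states visited. As in [1], it does not count candidate posteriors that the packing discards.

## 4 Theoretical Analysis

This section states the results. Appendix A contains the proofs and the running time.

Let $p(y\mid x,a)$ be the probability, in the particle model, that an observation is covered and assigned to $y$. Call the packing tree *$\lambda$-accurate* if the following hold at every action node of depth below $D$:

- the probability of an uncovered observation is at most $\lambda$;
- $\big|\sum_y(\hat p-p)(y\mid x,a)\hat V(y)\big|\le\lambda H$.

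**Lemma 1.** Suppose $|R|\le1$. Every residual state reachable at depth $d$ satisfies

$$|W_d(z)|\le2H^2\delta\, e^{d/(2H)}.$$

If the packing tree is $\lambda$-accurate, then

$$|V(\bar b_0)-\hat V(\bar b_0)-W_0(z_0)|\le2H^2\lambda .$$

The radius $\delta$ does not appear in the second bound. It controls only the size of the quantity still to be estimated.

The convergence theorem uses four assumptions.

1. The reward is measurable and $|R|\le1$. For a general bound $R_{\max}$, replace $\epsilon$ by $\epsilon/R_{\max}$.
2. The planner can sample from $b_0$, $T$ and $Z$, and can evaluate $R$ and $Z$.
3. For each history $h$ of length at most $D$, $\mathcal L(h)\le d_{\max}\,p(h)$ almost surely.
4. The POMDP has profile $P$.

Assumption 3 is the importance-weight assumption of [1].

**Theorem 1.** Suppose Assumptions 1–4 hold. Let $\epsilon\in(0,1]$ and $\beta\in(0,1)$, and choose any $\delta\ge\epsilon/(2H^2)$ with $m=P(\delta/2)<\infty$. Set

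$$\lambda=\frac{\epsilon}{12H^2},\qquad L=\Big\lceil\log_2\frac{17H^2\delta}{\epsilon}\Big\rceil,$$

$$n=\Big\lceil\frac{2m}\lambda+\frac2{\lambda^2}\ln\frac{24(|\mathcal A|m)^D}\beta\Big\rceil,\qquad N=\Big\lceil\frac{2d_{\max}^2}{\lambda^2}\ln\frac{44d_{\max}^2(|\mathcal A|n)^{D+1}}\beta\Big\rceil .$$

With probability at least $1-\beta$, the output of CoPS is within $\epsilon$ of $V^*$. Its tree size is always at most

$$2\big(|\mathcal A|P(\delta/2)\big)^D+J\,(3|\mathcal A|M)^D\binom{L+3D}{3D}\Big(\frac{34H^2\delta}\epsilon\Big)^2.\tag{2}$$

**Corollary 1.** Under Assumptions 1–4, the following hold.

**(a)** With $\delta=4\delta_*$, the tree size is at most
$$C_D\,|\mathcal A|^D(\delta_*/\epsilon)^2\,\ln^{4D}(|\mathcal A|/\epsilon)\,\ln(4/\beta),$$
where $C_D$ depends only on $D$.

**(b)** If $P(\delta)\le(c/\delta)^k$ on $(0,2)$, with $c\ge2$ and $k>0$, then $(\delta_*/\epsilon)^2\le(c/\epsilon)^{2kD/(kD+2)}$.

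**(c)** Fix $\gamma<1$, $|\mathcal A|$ and $\beta$. Take $\delta=4$ and the least $D\ge1$ with $\gamma^{D+1}\le(1-\gamma)\epsilon$, and suppose the assumptions hold at this depth. With probability at least $1-\beta$, the output is within $2\epsilon$ of the infinite-horizon value. The tree size is polynomial in $1/\epsilon$.

Part (c) replaces the bound of [1], which is quasi-polynomial when $P$ grows polynomially. That gain comes from the known multilevel method. The new gain is the factor $\delta_*^2$ in part (a), and the next theorem shows that it cannot be improved beyond logarithms.

Consider planners that know $b_0$, $T$ and $Z$, may randomize, and may compute without limit. They learn about $R$ only by creating nodes, in one of two ways.

- A *history planner* labels a node by a history $h$. It learns $R(s,\cdot)$ for every $s$ in the support of $b_h$.
- A *belief planner* labels a node by an arbitrary distribution on states. It learns the expected reward of each action under that distribution.

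On finite POMDPs, CoPS is of both kinds. Each of its nodes needs only one new vector $(R_a(\mu))_a$, and $\mu$ is supported on particles consistent with the node's history. The second kind also includes planners that merge beliefs by averaging them.

**Theorem 2.** Let $P$ be any profile and let $0<\epsilon<\gamma^D/2$. Suppose a planner estimates $V^*$ within $\epsilon$, with probability at least $2/3$, on every finite POMDP with action set $\mathcal A$, rewards $|R|\le1$ and profile $P$. Then its worst-case number of nodes is at least

$$\frac{c\,|\mathcal A|^D(\delta_*/\epsilon)^2}{\ln^{2D+1}(|\mathcal A|/\epsilon)}\quad\text{for a history planner},\qquad \frac{c\,(\delta_*/\epsilon)^2}{\ln(1/\epsilon)}\quad\text{for a belief planner}.$$

The constant $c>0$ depends only on $D$ and $\gamma$.

For fixed $D$ and $\gamma$, the minimax tree size of history planners is therefore $|\mathcal A|^D(\delta_*/\epsilon)^2$, up to logarithmic factors. No regularity of $P$ is needed. If $|\mathcal A|$ is also fixed, the same holds for belief planners.

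## 5 Discussion

Once the merging error is estimated, the packing radius no longer has to track the target error. For packing dimension $k$, the radius $\epsilon^{2/(kD+2)}$ achieves the optimal tree size up to logarithms.

The result has several limits. CoPS is a modification of AdaOPS that uses neither resampling nor heuristic pruning. Its particle count still depends on $d_{\max}$, which may grow exponentially with depth. Its constants are large, and we have not tested it empirically. Theorem 2 does not rule out smaller trees when $d_{\max}$ is a constant. We also do not determine the optimal exponent when $D$ grows with $1/\epsilon$.

## References

[1] C. Wu, G. Yang, Z. Zhang, Y. Yu, D. Li, W. Liu, J. Hao. Adaptive online packing-guided search for POMDPs. NeurIPS, 2021.

[2] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NIPS, 2007.

[3] Z. Zhang, D. Hsu, W. S. Lee. Covering number for efficient heuristic-based POMDP planning. ICML, 2014.

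[4] D. Grover, C. Dimitrakakis. Adaptive belief discretization for POMDP planning. arXiv:2104.07276.

[5] M. Lim, C. Tomlin, Z. Sunberg. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. IJCAI, 2020.

[6] M. Lim, T. Becker, M. Kochenderfer, C. Tomlin, Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. JAIR, 2023.

[7] D. Kong, V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.

[8] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[9] N. Garg, D. Hsu, W. S. Lee. DESPOT-α: Online POMDP planning with large state and observation spaces. RSS, 2019.

[10] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Applied Mathematics & Optimization 91, 2025.

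[11] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[12] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

[13] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437.

[14] M. Hoerger, H. Kurniawati, A. Elfes. Multilevel Monte-Carlo for solving POMDPs online. arXiv:1907.09673.

[15] N. S. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.

[16] Z. Chen, M. Naslidnyk, F.-X. Briol. Nested expectations with kernel quadrature. arXiv:2502.18284.

[17] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[18] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability 22, 2009.

# Appendix

## A Theoretical Analysis

Throughout, $A=|\mathcal A|$. When the action is clear, we write $K_o$ for $K_{a,o}$.

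### A.1 The Residual MDP

*Proof of Lemma 1.* In both cases of the definition of $z_o$,

$$\|\mu_o-\nu_o\|\le\|K_o(\mu-\nu)\|+\delta\|K_o\nu\|,\qquad\|\nu_o\|\le\|K_o\nu\|.\tag{3}$$

Since $K_o$ is diagonal and nonnegative, (3) gives $\Phi(z_o)\le(1+\frac1{2H})\|K_o\sigma\|$. Each transition therefore multiplies $\Phi$ by at most $1+\frac1{2H}$. As $\Phi(z_0)=2H\delta$, a state reachable at depth $d$ has

$$\Phi(z)\le2H\delta e^{d/(2H)}.\tag{4}$$

The reward $g$ is positively homogeneous in $z$, and $q$ is invariant under scaling. By induction, $W_d$ is positively homogeneous. Moreover, $q(o)=0$ implies $z_o=(0,0)$. The importance weights thus cancel:

$$W_d(z)=\max_a\Big\{g(z,a)+\gamma\int W_{d+1}(z_o)\,do\Big\}.\tag{5}$$

Let $H_d=\sum_{t=0}^{D-d}\gamma^t$ and $G_d=\sum_{t=0}^{D-d}t\gamma^t$. Then $H_d=1+\gamma H_{d+1}$ and $G_d=\gamma(H_{d+1}+G_{d+1})\le H^2$.

Every action satisfies $g(z,a)\le\|\mu-\nu\|$. An action maximizing $\hat Q(\nu,\cdot)$ also satisfies $g(z,a)\ge-\|\mu-\nu\|$. Integrating (3) and applying backward induction to (5) gives

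$$|W_d(z)|\le H_d\|\mu-\nu\|+\delta G_d\|\nu\|\le H\Phi(z).$$

Together with (4), this proves the first claim.

For the second claim, let $E_d(z)=V(\mu)-\hat V(\nu)$. At depth $D$ we have $E_D=W_D$. At smaller depths, $\lambda$-accuracy gives

$$\hat Q(\nu,a)=R_a(\nu)+\gamma\int\hat V(\nu_o)\,do+\gamma\theta_a,\qquad|\theta_a|\le\lambda H\|\nu\|.$$

Substituting this into $g$ and using the Bellman equation for $V$, we obtain

$$E_d(z)=\max_a\Big\{g(z,a)+\gamma\int E_{d+1}(z_o)\,do+\gamma\int[V(K_o\mu)-V(\mu_o)]\,do-\gamma\theta_a\Big\}.$$

The second integrand vanishes if $\nu=0$ or $o$ is covered. Otherwise $K_o\mu-\mu_o=K_o\min(\mu,\nu)$, so the integrand has absolute value at most $H\|K_o\nu\|$. Its integral is therefore at most $H\lambda\|\nu\|$ in absolute value. Comparing with (5),

$$|E_d(z)-W_d(z)|\le2\gamma H\lambda\|\nu\|+\gamma\max_a\int|E_{d+1}(z_o)-W_{d+1}(z_o)|\,do .$$

Since $\int\|\nu_o\|\,do\le\|\nu\|$, induction yields $|E_d(z)-W_d(z)|\le2H\lambda H_d\|\nu\|$. Take $z=z_0$. ∎

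### A.2 Convergence

We use the parameters of Theorem 1. Let $\mathcal L_i(h)$ be the likelihood of particle $i$, and put

$$p_N(h)=\frac1N\sum_i\mathcal L_i(h),\qquad \eta=\frac{\beta}{44d_{\max}^2(An)^{D+1}} .$$

The choice of $N$ gives $\exp(-N\lambda^2/(2d_{\max}^2))\le\eta$. By Fubini's theorem, Assumption 3 holds almost surely for almost every history, which suffices in the integrals below.

**Lemma 2.** With probability at least $1-\beta/4$, $|V(\bar b_0)-V^*|\le2H\lambda$.

*Proof.* For a history $h$ of length $d$, with action sequence $\alpha$ and $p(h)>0$, set

$$\xi(h,a)=\frac1{p(h)}\Big(\frac1N\sum_i\mathcal L_i(h)R(s_i(\alpha),a)-\mathbb E[\mathcal L(h)R(s_d,a)]\Big).$$

We have $|\xi|\le2d_{\max}$, and Hoeffding's inequality gives $\Pr(|\xi|>\lambda)\le2\eta$.

For any policy, its value in the particle model minus its true value is $\sum_d\gamma^d\xi(h_d,a_d)$, averaged over histories in the true model. Hence

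$$|V(\bar b_0)-V^*|\le H\lambda+\sum_{d=0}^D\gamma^d\sum_{a_0,\dots,a_d}\int p(h)\,|\xi(h,a_d)|\,\mathbb I(|\xi(h,a_d)|>\lambda)\,do_{1:d}.$$

The last term has expectation at most $4Hd_{\max}A^{D+1}\eta$. By Markov's inequality and $n\lambda\ge1$, it exceeds $H\lambda$ with probability at most $\beta/4$. ∎

**Lemma 3.** With probability at least $1-\beta/2$, the packing tree is $\lambda$-accurate.

*Proof.* We first transfer the packing bound from true beliefs to particle beliefs.

Embed the packing tree in a virtual tree in which all $n$ candidates of every first batch are expanded. This tree has at most $(An)^{D+1}$ positions for a pair of siblings. Fix one such position. Given the particles, the parent history and the two observations $(h,o,o')$ have density

$$p_N(hao)\,p_N(hao')/p_N(h).$$

By Hoeffding's inequality, the event $p_N(h)<p(h)/2$ has probability at most

$$\int p(h)\Pr\big(p_N(h)<p(h)/2\big)\,dh\le\eta,$$

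where the integral runs over the observations of $h$. Outside this event, the density above is at most $2d_{\max}^2$ times $p(hao)p(hao')/p(h)$. The latter is a probability density that does not depend on the particles.

Now fix $(h,o,o')$. Put $X_i=\mathcal L_i(hao)/p(hao)$ and $X_i'=\mathcal L_i(hao')/p(hao')$. Both lie in $[0,d_{\max}]$ and have mean 1. The two likelihoods differ only in their last factor, so

$$\mathbb E|X_i-X_i'|=\|b_{hao}-b_{hao'}\|.$$

Except with probability $5\eta$, the sample means of $X_i$ and $X_i'$ are within $\lambda$ of 1, and the sample mean of $|X_i-X_i'|$ exceeds its expectation by at most $\lambda$. By the triangle inequality, the two normalized particle posteriors are then at distance at most $\|b_{hao}-b_{hao'}\|+3\lambda$.

A union bound shows that this holds at all positions, except with probability

$$(An)^{D+1}\cdot11d_{\max}^2\eta=\beta/4.$$

Since $\delta\ge6\lambda$, particle distance above $\delta$ then implies true distance above $\delta/2$. So no first batch contains a $\delta$-packing with $m+1$ members.

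Next, fix an action node. Let $I_t$ indicate that the $t$-th draw of the first batch is uncovered on arrival. Let $w_t$ be the uncovered probability after $t$ draws. The sequence $w_t$ is nonincreasing, and on the event just established, $\sum_tI_t\le m$. The products

$$\prod_{t\le j}\frac{2^{-I_t}}{1-w_{t-1}/2}$$

form a martingale with mean 1. Markov's inequality gives

$$\Pr\Big(w_n>\lambda,\ \sum_tI_t\le m\Big)\le2^me^{-n\lambda/2}\le\frac\beta{24(Am)^D}.$$

Finally, the second batch is independent of the children's values given the tree and the particles, and those values lie in $[-H,H]$. The second accuracy condition therefore fails with probability at most $2e^{-n\lambda^2/2}\le2\beta/(24(Am)^D)$. There are at most $2(Am)^D$ action nodes of depth below $D$, so these two failures contribute at most $\beta/4$ in total. ∎

**Lemma 4.** Given the particles and the packing tree, $\hat W_{0,L}(z_0)$ has root mean square error at most $2eH^2\delta\,2^{-L}$. It visits at most $(3AM)^D4^L\binom{L+3D}{3D}$ states.

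*Proof.* Let $\omega=4H\ln A>2$, and let $\|\cdot\|_\omega$ be the $L^\omega$ norm of a random variable. Rio's inequality [18] states that independent centered variables satisfy

$$\Big\|\sum_iX_i\Big\|_\omega^2\le(\omega-1)\sum_i\|X_i\|_\omega^2 .$$

Define

$$B_d=2H^2\delta\exp\Big(\frac d{2H}+\frac{D-d}{D+1}\Big).$$

We have $1/H=1-\gamma+\gamma^{D+1}/H\le1-\gamma+1/(D+1)$ and $\gamma\le e^{\gamma-1}$. It follows that

$$\gamma e^{1/(2H)}B_{d+1}\le B_d.\tag{6}$$

We claim that $\|\hat W_{d,l}(z)-W_d(z)\|_\omega\le B_d2^{-l}$ at every reachable state. For $l=0$, this follows from Lemma 1. For $d=D$ and $l\ge1$, the estimate is exact.

Assume the claim at depth $d+1$ and fix an action. The expectation of the double sum in (1) telescopes to $\mathbb E\hat W_{d+1,l}(z')$, where $z'$ is a random successor. Its bias is thus at most $B_{d+1}2^{-l}$.

A difference at level $j$ has norm at most $3B_{d+1}2^{-j}$, and at most twice that after centering. By Rio's inequality and $M\ge1024\omega H^2$, the centered double sum has squared norm at most

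$$36\,\omega B_{d+1}^2\sum_{j=1}^l\frac{4^{-j}}{M_{l-j}}\le\frac{60\,\omega}MB_{d+1}^24^{-l}\le\Big(\frac{B_{d+1}2^{-l}}{4H}\Big)^2.$$

Taking the maximum over actions costs a factor $A^{1/\omega}=e^{1/(4H)}$. The total error is at most $\gamma e^{1/(2H)}B_{d+1}2^{-l}$, and (6) completes the induction. Since $B_0\le2eH^2\delta$, the error bound follows.

For the size, let $C_{r,l}$ count the calls of positive level made by $\hat W_{D-r,l}$, including itself. Every visited state receives such a call. We have $C_{0,l}\le1$, $C_{r,0}=0$ and

$$C_{r,l}\le1+A\sum_{j=1}^lM_{l-j}(C_{r-1,j}+C_{r-1,j-1}).$$

Put $U_{r,l}=(3AM)^r4^l\binom{l+3r}{3r}$. Use $U_{r-1,j-1}\le U_{r-1,j}/4$, the inequality $(t+1)^2\le2\binom{t+2}2$, and the identity

$$\sum_{j=0}^l\binom{l-j+2}2\binom{j+3r-3}{3r-3}=\binom{l+3r}{3r}.$$

Induction on $r$ then gives $C_{r,l}\le1+\frac56U_{r,l}\le U_{r,l}$. ∎

*Proof of Theorem 1.* By Lemmas 1–3, with probability at least $1-3\beta/4$,

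$$|V^*-\hat V(\bar b_0)-W_0(z_0)|\le2H\lambda+2H^2\lambda\le\epsilon/3.$$

By Lemma 4 and Chebyshev's inequality, each run of the correction has error at most $4eH^2\delta2^{-L}\le2\epsilon/3$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-J/8}\le\beta/4$.

The packing tree has at most $\sum_{d=0}^D(Am)^d\le2(Am)^D$ belief nodes. Adding the count from Lemma 4 and using $2^L\le34H^2\delta/\epsilon$ gives (2). ∎

*Proof of Corollary 1.* For (a), monotonicity of $P$ gives $P(2\delta_*)^D\le(2\delta_*/\epsilon)^2$. Substitute this into (2), using $H\le D+1$ and $\delta_*\le2$.

For (b), the radius that solves $(c/\delta)^{kD}=(\delta/\epsilon)^2$ is at least $\delta_*$.

For (c), we have $m=1$, $H\le1/(1-\gamma)$, $D=O(\log(2/\epsilon))$ and $\binom{L+3D}{3D}\le2^{L+3D}$. Truncating at depth $D$ changes the value by at most $\epsilon$. ∎

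### A.3 Lower Bounds

*Proof of Theorem 2.* We extend the planner arbitrarily to rewards outside $[-1,1]$, keeping its node budget $\tau$.

**The hard dynamics.** The observations are $\{1,\dots,m\}$. The states are an absorbing dummy state and all histories of length at most $D$. The initial belief puts mass $\rho$ on the empty history and the rest on the dummy.

Every step emits a uniform observation $o$. A history state $h$ moves under action $a$ to $hao$, where $o$ is the observation emitted. Histories of length $D$ are called *leaves*. Only leaves carry reward, and they move to the dummy.

The belief $b_h$ puts mass $\rho$ on $h$ and the rest on the dummy. Distinct siblings are therefore exactly $2\rho$ apart. Take

$$\rho=\delta_*/4,\qquad m=\big\lfloor(\rho\gamma^D/(\kappa'\epsilon))^{2/D}\big\rfloor,\tag{7}$$

where $\kappa'\ge1$ is chosen below. Since $2\rho<\delta_*$, we have $m^D\le(2\rho/\epsilon)^2<P(2\rho)^D$. So if $m\ge1$, the POMDP has profile $P$. It also satisfies Assumption 3 with $d_{\max}=m^D\le\epsilon^{-2}$.

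**History planners.** Each node reads the reward of at most one leaf. Put

$$\Lambda=C_0D\ln(A/\epsilon),\qquad \kappa=4D\sqrt\Lambda,\qquad \kappa'=4\kappa,$$

where $C_0$ is a large absolute constant.

First suppose that (7) gives $m=0$. Then $(\delta_*/\epsilon)^2=O(\Lambda)$, with a constant depending on $D$ and $\gamma$, so it suffices to show $\tau\ge A^D/3$. Use the same dynamics with $m=\rho=1$. Compare zero reward with reward 1 at a single leaf. The two values differ by $\gamma^D>2\epsilon$. Under zero reward, the planner must therefore read each leaf with probability at least $1/3$.

Now let $m\ge1$, and let $S=(Am)^D$ be the number of leaves. At each nonleaf history $u$, independently *mark* a uniformly random action $a^*(u)$. Let $\ell(h)$ be the number of consecutive marked actions at the end of $h$. Give leaf $h$ the reward $x_h/\kappa$ for every action, where

$$x_h=\zeta_h+\sum_{r=1}^{\ell(h)}\Delta_r,\qquad \Delta_r=3\sqrt{\Lambda/m^r},$$

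and the $\zeta_h$ are independent standard Gaussians.

For $u$ with $r$ steps remaining, let $\Gamma(u,a)$ be the $m^r$ leaves reached by playing $a$ and then following the marks. Their means depend on $a$ only through an extra shift

$$\Delta(u)=\sum_{t=r}^{r+\ell(u)}\Delta_t\in[\Delta_r,D\Delta_r],$$

which is present exactly when $a=a^*(u)$.

Let $\mathcal E$ be the event that all $|\zeta_h|\le\sqrt\Lambda$ and that every noise average over a set $\Gamma(u,a)$ is at most $\sqrt{\Lambda/m^r}$ in absolute value. Since $S\le(A/\epsilon)^{2D}$, a large $C_0$ ensures

$$\Pr(\mathcal E^c)\le2(D+1)Se^{-\Lambda/2}\le0.01,\qquad \iota:=18D^2\Lambda^2S^2e^{-\Lambda/2}\le0.01/D.$$

On $\mathcal E$, all rewards lie in $[-1,1]$. Because $\Delta_r>2\sqrt{\Lambda/m^r}$, backward induction shows that following the marks is optimal. Hence $V^*=\rho\gamma^DX/\kappa$ on $\mathcal E$, where $X$ is the average of $x_h$ over the $m^D$ leaves with $\ell(h)=D$.

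Let $N_r$ be the number of distinct leaves read that have $\ell(h)\ge r$. We claim that

$$\mathbb EN_r\le\varphi\,\mathbb EN_{r-1}+\iota,\qquad\varphi=\min(1,\,1008D^2\Lambda^2/A).\tag{8}$$

To prove this, fix $u$ with $r$ steps remaining. Condition on the planner's random seed and on all marks except $a^*=a^*(u)$. Write $\Delta=\Delta(u)$ and $t=\lceil1/(\Lambda\Delta^2)\rceil$.

At any time, let $n_a$ count the distinct leaves read in $\Gamma(u,a)$. Let $Y_a$ be the sum of their values $x_h$, each reduced by $\sum_{j<r}\Delta_j$. No other leaf has a law that depends on $a^*$. The posterior probability of $a^*=a$ is thus proportional to

$$\exp(\Delta Y_a-n_a\Delta^2/2).\tag{9}$$

The noises read in each $\Gamma(u,a)$, taken in order, are independent standard Gaussians. Except with probability $2Se^{-\Lambda/2}$, the first $j$ of them sum to at most $\sqrt{j\Lambda}$ in absolute value, for all $a$ and $j$. On this event, (9) lies in $[e^{-2},e^2]$ whenever $n_a<t$.

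Call a new read in $\Gamma(u,a)$ *early* if, just before it, $n_a<t$ and at least $A/2$ actions have counts below $t$. On the event above, the posterior probability of $a^*=a$ before an early read is at most $2e^4/A$. From now on, the $n_a$ denote final counts. Summing the posterior probabilities over early reads gives

$$\mathbb E[\text{early reads in }\Gamma(u,a^*)]\le\frac{2e^4}A\,\mathbb E\sum_an_a+2Am^rSe^{-\Lambda/2}.$$

There are two cases at termination. If at least $A/2$ counts are below $t$, then the first $\min(n_{a^*},t)$ reads in $\Gamma(u,a^*)$ were all early. Otherwise $t\le\frac2A\sum_an_a$. In either case,

$$\min(n_{a^*},t)\le(\text{early reads in }\Gamma(u,a^*))+\frac2A\sum_an_a.$$

Also $n_{a^*}\le m^r$ and $m^r/t\le9D^2\Lambda^2$, so $n_{a^*}\le9D^2\Lambda^2\min(n_{a^*},t)$.

Now remove the conditioning and sum over $u$. The sums of $n_{a^*}$ and of $\sum_an_a$ are $N_r$ and $N_{r-1}$, and the sum of $Am^r$ is at most $S$. Using $2e^4+2\le112$ and $N_r\le N_{r-1}$, we obtain (8).

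Suppose that $\tau\le m^D/(100\varphi^D)$. Then (8) gives $\mathbb EN_D\le m^D/50$, so $\Pr(N_D>m^D/2)\le0.04$.

Given the marks and everything read, the unread noises remain independent standard Gaussians. If $N_D\le m^D/2$, then $X$ is conditionally Gaussian with variance at least $m^{-D}/2$. On $\mathcal E$, success requires locating $X$ within

$$\epsilon\kappa/(\rho\gamma^D)\le m^{-D/2}/4.$$

This has conditional probability at most $1/(2\sqrt\pi)<0.29$. So the probability of success together with $\mathcal E$ is below $0.33$, whereas the guarantee makes it at least $0.66$.

It follows that $\tau>m^D/(100\varphi^D)$. Since $m^D\ge2^{-D}(\rho\gamma^D/(\kappa'\epsilon))^2$, the first bound is proved.

**Belief planners.** Put $\kappa=\sqrt{2\ln(200/\epsilon^2)}$ and $\kappa'=\kappa/c_1$, where $c_1\le1$ is a small absolute constant. Take $m$ from (7) and let $F=m^D$. If $F<100$, the claim follows because at least one node is necessary. Assume $F\ge100$.

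Draw a standard Gaussian vector $x\in\mathbb R^F$, indexed by observation sequences. At a leaf with observation sequence $j$, let two fixed actions pay $x_j/\kappa$ and $-x_j/\kappa$. All other actions pay zero. The rewards lie in $[-1,1]$ with probability at least $0.99$, and

$$V^*=\rho\gamma^D\|x\|_1/(\kappa F).$$

Success therefore requires locating $\|x\|_1$ within $c_1\sqrt F$. Each node reveals one linear functional of $x$.

Suppose $\tau\le F/1000$. Fix the seed, and orthonormalize and pad the queries so that there are exactly $\tau$. Write $x=u+tv$, where $u$ is the projection onto their span, $t\ge0$ and $\|v\|_2=1$.

By rotational invariance, applied one query at a time, $\mathbb E\|u\|_2^2=\tau$. Likewise, $t$ has the $\chi_{F-\tau}$ law and is independent of $v$ and the answers. By Stirling's formula, the density of this law is bounded by an absolute constant $C_1$.

The function $f(t)=\|u+tv\|_1$ is convex. By Markov's and Chebyshev's inequalities, except with probability $0.07$,

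$$f(0)\le\sqrt F\|u\|_2\le F/4,\qquad f(t)\ge F/2,\qquad t\le2\sqrt F.$$

If $t_1<t_2$ both satisfy these conditions, convexity gives

$$\frac{f(t_2)-f(t_1)}{t_2-t_1}\ge\frac{f(t_1)-f(0)}{t_1}\ge\frac{\sqrt F}8.$$

Given $v$ and the answers, the values of $t$ that satisfy the conditions and lead to success thus form a set of diameter at most $16c_1$. The success probability is at most $0.07+16c_1C_1$, which is below $0.66$ for small $c_1$. This contradicts the guarantee. Hence $\tau>F/1000$, and (7) gives the second bound. ∎

### A.4 Running Time Analysis

CoPS samples at most $2NA^D$ states. An action node of the packing tree forms $2n$ posteriors and compares each with at most $m$ children, which takes $O(nNm)$ operations. As in AdaOPS, this comparison step is polynomial in the particle count and the packing width. A residual state takes $O(N(m+A))$ operations. The running time is therefore at most a constant times $(2)$ multiplied by $N(nm+A)$. We make no claim that this running time is optimal.
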